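# The Price of Noise in Learning Without a Teacher - A Composition Law for Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of learning without a teacher, due to Ben-David and Lindenbaum, a student must recover a set from unlabeled points. The density of the points, relative to a known measure $\mu$, is at least $\beta$ inside the set and at most $\alpha$ outside it. We ask what the outside points cost. If a class can be learned from clean samples ($\alpha=0$), can it be learned from noisy ones, and from how many?

We show that, for every class and every $\mu$, learnability does not depend on $\alpha$, and that in the worst case noise *composes the sample complexity with itself*. Suppose that $M(1/\epsilon)$ clean examples suffice for accuracy $\epsilon$, where $M(t)/t$ is non-decreasing. Then, up to constants and logarithmic factors, $M(M(1/\epsilon))$ noisy examples suffice for every $\alpha<\beta$. For every super-linear $M$ there is a class of subsets of $[0,1]$ that needs this many for every $\alpha>0$.

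In particular, for $p\ge1$, the noisy exponents of classes with clean sample complexity $\epsilon^{-p}$ fill exactly the interval $[p,p^2]$. An exponential sample complexity may become doubly exponential, but no worse.

**Keywords:** Learning theory, un-supervised learning, density levels, fixed-distribution learning, noise tolerance, sample compression.

## 1 Introduction

Consider an ecologist who wishes to map the habitat of a species from reported sightings. Every part of the habitat produces reports at some minimal rate. A few spots, such as those next to a trail, produce far more. There is also a thin background of mistaken reports from outside the habitat. An engineer who locates an object from detected feature points is in a similar position: some corners of the object respond very strongly, and clutter responds weakly everywhere. Both would like to know how much data they would save by removing the background.

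Ben-David and Lindenbaum [BL97] formalized such tasks as *learning Without A Teacher (WAT)*. The examples have density at least $\beta$ on the target and at most $\alpha<\beta$ elsewhere, relative to a fixed measure $\mu$. No upper bound is placed on the density inside the target. They show that every class of finite VC-dimension is learnable for all $\alpha<\beta$. For a given $\mu$, however, many other classes are learnable too, and for those the role of $\alpha$ seems not to have been examined.

The statistical literature on density levels obtains rates from entropy, smoothness or approximation assumptions [Pol95, Tsy97, SHS05, RV09]. Recent work on learning from positive examples with a reference distribution gives bounds in terms of the VC-dimension [MB25, LMZ26]. None of these results starts from the bare assumption that the clean problem is solvable.

Results that do start from such an assumption are known in other models. With labeled examples and a fixed distribution, learnability is equivalent to the existence of finite covers [BI91]. Hopkins, Kane, Lovett and Mahajan [HKLM24] give a general reduction from agnostic to realizable supervised learning, which multiplies the sample size by about $\epsilon^{-2}$. Ben-David, Bie, Kamath and Lechner [BBKL23] show that a class of distributions that is learnable in total variation remains so under additive contamination, up to an error proportional to the contamination. These reductions form a finite list of candidates and then select from it by an empirical score. A WAT student has no labels, cannot in general learn the sampling distribution, and must drive the error to zero while the noise level stays fixed. Even finite covers do not make a class learnable in this model.

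Our answer rests on the following observation. A student who uses $m=M(1/\epsilon)$ clean examples may rely on a piece of the target whose measure is only $1/m$. Noise can imitate such a piece. To tell the piece from its imitation, one may have to resolve the class at accuracy $1/m$, and this costs $M(m)$ examples. We show that this can really happen, and that nothing worse can.

Section 2 defines the model and compares it with more familiar ones. In section 3 we convert an arbitrary clean student into a noise-tolerant one. Section 4 proves the matching lower bound and determines all the possible polynomial exponents. The upper and lower bounds differ by constants and a factor $\log^3 m$. Computational efficiency is not considered.

## 2 Learning a concept from clean and from noisy samples

Fix a probability space $(\mathcal X,\mathcal B,\mu)$ and a class $\mathcal C\subseteq\mathcal B$. The distance between sets $a,b$ is $\mu(a\Delta b)$. We write $\mu|_a$ for the restriction of $\mu$ to $a$, and $\mu(\cdot\mid a)$ for its normalization. Logarithms are natural. Unless stated otherwise, $K$ denotes a positive constant that depends only on $\alpha$ and $\beta$, and may change from line to line.

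**Definition 1:** Let $0\le\alpha<\beta$. A pair $(c,D)$ is **$(\alpha,\beta)$-sound** if $c\in\mathcal C$ and $D$ is a probability distribution whose density with respect to $\mu$ is at least $\beta$ on $c$ and at most $\alpha$ outside $c$. A $(0,\beta)$-sound pair is called **clean**.

In [BL97] the inequality outside $c$ is strict. We use the weak one so as to include $\alpha=0$. For $\alpha>0$ our bounds hold under either convention.

**Definition 2:** A **student** is a possibly randomized map from finite samples to $\mathcal B$. It may depend on $\mathcal C,\mu,\alpha,\beta,\epsilon,\delta$, and the distance of its output from each concept is assumed to be measurable.

- $m_{\alpha,\beta}(\epsilon,\delta)$ is the least $n$ for which some student has the following property. For every $(\alpha,\beta)$-sound $(c,D)$, given $n$ independent draws from $D$, its output $h$ satisfies $\mu(h\Delta c)\le\epsilon$ with probability at least $1-\delta$. We abbreviate $m_{\alpha,\beta}(\epsilon)=m_{\alpha,\beta}(\epsilon,0.1)$.
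- $\mathcal C$ is **$(\alpha,\beta)$-learnable** if $m_{\alpha,\beta}(\epsilon,\delta)$ is finite for all $\epsilon,\delta>0$. It is **WAT-learnable** if this holds for all $0\le\alpha<\beta$.

**Definition 3:** A **rate** is a function $M:[1,\infty)\to[1,\infty)$ for which $M(t)/t$ is non-decreasing. The class $\mathcal C$ **has clean rate $M$** (at level $\beta$) if $m_{0,\beta}(1/t)\le M(t)$ for all $t\ge1$.

Every rate satisfies $M(t)\ge t$. Every $(0,\beta)$-learnable class has a clean rate, for example $M(t)=t\max\{1,m_{0,\beta}(1/t)\}$.

A concept with $\beta\mu(c)>1$ belongs to no sound pair, so we discard such concepts once $\beta$ is fixed. Let $N(\eta)$ be the largest number of remaining concepts whose pairwise distances exceed $\eta$. A maximal family of this kind is an $\eta$-cover of the class.

### 2.1 A fixed reference measure vs. more familiar settings

Three familiar arguments might seem to settle our question. We explain why they do not.

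The first uses the VC-dimension. Theorem 4 of [BL97] states that WAT-learnability is equivalent to finite VC-dimension. Its necessity part uses the distribution-free PAC lower bound, in which the measure is chosen to suit the class, so it should be read as a statement about all $\mu$ at once. For a single $\mu$ the condition is not necessary. The classes of section 4 are WAT-learnable and have infinite VC-dimension.

The second uses finite covers. The following variant of an example of [BI91] shows that these are not sufficient.

**Observation 1:** Let $\mu$ be Lebesgue measure on $[0,1]$. Let $\mathcal C$ consist of $[0,1]$ and, for each $k\ge2$, the unions of at most $k$ cells of the partition of $[0,1]$ into $k^2$ equal intervals. Then $N(\eta)<\infty$ for all $\eta>0$, but $\mathcal C$ is not $(0,1)$-learnable.

Indeed, only finitely many concepts have measure above $\eta/2$. On the other hand, choose $k$ cells independently at random and average their uniform distributions. An $n$-sample from this random clean distribution is within total variation distance $n^2/k$ of an $n$-sample from $\mu$.

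The third maximizes the empirical version of the excess mass $\mathcal E(h)=D(h)-\frac{\alpha+\beta}2\mu(h)$, as in [Pol95]. This works when all the densities are bounded by a constant. In that case $\mathcal E(c)-\mathcal E(h)$ is of order $\mu(h\Delta c)$, and $D(h\Delta c)=O(\mu(h\Delta c))$. Bernstein's inequality over a cover then gives sample size $O(\epsilon^{-1}\log(2N(\Omega(\epsilon))))$. By Lemma 1 below, this is the clean rate up to constants and logarithms. The composition law therefore comes from the two freedoms of the model acting together: noise outside the target, and unrestricted density inside it.

## 3 Turning a clean student into a noise-tolerant one

We shall need a bound on the size of covers. Its important feature is the factor $\eta$ on the right. The proof, by Fano's inequality, is in Appendix A.

**Lemma 1:** If $\mathcal C$ has clean rate $M$ then, for $0<\eta<1$,
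$$\log N(\eta)\le K\,\eta\,M(2/\eta)\log^2(2/\eta).$$

Our main result is the following.

**Theorem 1:** Let $0\le\alpha<\beta$ and let $\mathcal C$ have clean rate $M$. For $\epsilon,\delta\in(0,1)$ put $m=M(16/\epsilon)$. Then:

1. $m_{\alpha,\beta}(\epsilon,\delta)\le K\left(M(Km)\log^3m+m\log\frac1\delta\right).$
2. More precisely, $m_{\alpha,\beta}(\epsilon,\delta)\le K\left(m\log N\!\left(\frac1{Km}\right)+\epsilon m^2\log^3m+m\log\frac1\delta\right).$

**Corollary 2:** For every $\mu$, every $\mathcal C$ and all $0\le\alpha<\beta$, the class $\mathcal C$ is $(\alpha,\beta)$-learnable if and only if it is $(0,\beta)$-learnable.

As in [BL97], our student accepts a hypothesis if the sample has the right frequencies on a family of test sets. There, the test sets are differences of concepts. Here they are built from the clean student and from the sample itself. We show that if two distant concepts both pass the tests, then the sample points common to them can be arranged into a clean distribution that fools the clean student.

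Several ingredients are borrowed. Sets described by a few sample points are handled as in sample compression [LW86], and they play a role like that of fingerprints in the container method [BMS15, ST15]. The fooling distribution is built by the method of conditional expectations [ES73]. The tests use products of betting factors, an idea that goes back to Ville [Vil39].

We also use two standard facts.

- **(F1)** If $B$ is binomial with parameters $n,p$, then $\Pr(|\sqrt{B/n}-\sqrt p|\ge x)\le2\exp(-nx^2)$ [Oka58].
- **(F2)** The total variation distance between Poisson variables of means $x$ and $y$ is at most $|\sqrt x-\sqrt y|$. The distance between a Bernoulli and a Poisson variable, both of mean $\kappa$, is at most $\kappa^2$.

### 3.1 The consistency criterion

We first treat **finite problems**. In these, the concepts belong to a finite algebra $\mathcal A\subseteq\mathcal B$ and the densities are $\mathcal A$-measurable. We regard the atoms of positive measure as the points of the domain, so every distribution on the domain has a density. A finite problem cut out of $\mathcal C$ inherits the clean rate $M$, because a student can redraw each example from $\mu$ within its atom. Appendix B removes the restriction to finite problems.

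Write $[x]$ for the unit mass at $x$, and identify finite multisets with sums of unit masses. Let $\Pi(\Lambda)$ denote a Poisson process with intensity measure $\Lambda$.

**Parameters.** Let $\gamma\in(0,\frac12]$ be a small constant, depending only on $\alpha,\beta$. The constants $K$ in Lemmas 3 and 4, and in the proof of Lemma 5, do not depend on $\gamma$. For a finite problem, put
$$m=M(8/\epsilon),\qquad \eta=\gamma/m,\qquad U=5\beta\epsilon m,\qquad T=\lceil100U^2+U\rceil .$$
Note that $m\ge8/\epsilon$ and $\eta\le\epsilon/16$. Let $\mathcal N\subseteq\mathcal C$ be an $\eta$-cover of size $N\le N(\eta)$. For a sample size $n$ and an integer $k\ge0$, let
$$\tau_k=\frac4n\left(\log\frac{12N^2T}{\delta}+k\log(2n+2)\right).$$
We take $n$ so large that
$$\tau_0\le\frac\gamma m\qquad\text{and}\qquad\frac{\epsilon m\,\log m\,\log^2(8n)}{n}\le\frac\gamma m.\tag{1}$$

**The clean student as a test.** Call an ordered pair $(a,b)$ of members of $\mathcal N$ *far* if $s=\mu(a\Delta b)\ge\epsilon/2$. For a far pair put $\lambda=10M(4/s)$. Since $M$ is a rate,
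$$40\le\lambda\le10m,\qquad\lambda s\le5\epsilon m .$$
Given a multiset $S$, order it at random and run on its first points a clean student of accuracy $s/4$, which needs at most $\lambda/10$ examples. Answer with whichever of $a,b$ is closer to the output. Toss a fair coin if there is a tie or if $S$ is too small. Let $\varphi_{ab}(S)$ be the probability of the answer $b$, and set
$$\Phi_{ab}(\Lambda)=\mathbb E\,\varphi_{ab}(\Pi(\lambda\Lambda)).$$
We use the same student for $(a,b)$ and $(b,a)$. Then
$$\Phi_{ab}+\Phi_{ba}=1,\qquad|\Phi_{ab}(\Lambda)-\Phi_{ab}(\Lambda')|\le\lambda\|\Lambda-\Lambda'\|_1.\tag{2}$$
The inequality follows by coupling the two processes on the common part of their intensities. Moreover,
$$\Phi_{ab}(D)\le0.11\quad\text{whenever $(c,D)$ is clean and }\mu(c\Delta a)\le\eta .\tag{3}$$
Indeed, $\Pi(\lambda D)$ has fewer than $\lambda/10$ points with probability below $0.01$, and a successful output is within $s/4+\eta<s/2$ of $a$.

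**Scores.** For a far pair $(a,b)$ and a point $w$, define
$$\sigma=\beta\mu(b\setminus a),\qquad\sigma'=\min\{\sigma,\,1-\beta\mu(a)\},\qquad u=\lambda\sigma',$$
$$\nu=\mu(\cdot\mid b\setminus a),\qquad\Gamma_w=\beta\mu|_a+(1-\beta\mu(a\cup b))_+\,[w].$$
If $\sigma=0$, let $\nu$ be any distribution. We have $u\le U$. The measure $\Gamma_w+\sigma'\nu$ has total mass $1$, and the measure $\Gamma_w+\sigma\nu$ is unchanged when $a$ and $b$ are exchanged.

Call the pair *active* if $u>0.01$. For an active pair, put $\kappa=u/T\le1$ and $\theta=1/(100u)<1$. Then
$$T\kappa^2\le0.01,\qquad T\kappa\theta=0.01 .$$
Let $\xi_1,\dots,\xi_T$ be Bernoulli variables of mean $\kappa$, and let $V_1,\dots,V_T$ have law $\nu$. All of these are independent of each other and of the Poisson process. For $0\le j\le T$ and a multiset $Z$, let
$$F_j(Z)=\mathbb E\,\varphi_{ab}\Big(\Pi(\lambda\Gamma_w)+Z+\sum_{i>j}\xi_i[V_i]\Big).$$
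For $1\le j\le T$, write $\Delta(x)=F_j(Z+[x])-F_j(Z)$ and $\bar\Delta=\int\Delta\,d\nu$. The **score** of a point $x$ is
$$g_j(x;Z)=2F_j(Z)\big(\Delta(x)-\bar\Delta\big)+\Delta(x)^2+\theta .$$
Since $0\le F_j\le1$, both $|\Delta|$ and $|\Delta-\bar\Delta|$ are at most $1$. Also $\int g_j\,d\nu=\int\Delta^2d\nu+\theta$, and $\|g_j-\theta\|_{L_2(\nu)}\le3\|\Delta\|_{L_2(\nu)}$. Hence, for every $Z$,
$$|g_j|\le4,\qquad\int g_j\,d\nu\ge\theta,\qquad\int g_j^2\,d\nu\le18\int g_j\,d\nu.\tag{4}$$

**Definition 4:** Given a sample of size $n$, the **test sets** of a far pair $(a,b)$ are the following.

- The set $b\setminus a$. Its **length** is $0$.
- If the pair is active, the sets
$$H=\Big\{x\in b\setminus a:\ \prod_{l=1}^r\Big(1+\frac{g_j(x;Z_l)}{72}\Big)\ge8n\Big\}.\tag{5}$$
Here $1\le j\le T$, $r\ge1$, the point $w$ used to define $g_j$ is a sample point, and $Z_1,\dots,Z_r$ are multisets of sample points. The **length** of this test set is $1+r+\sum_l|Z_l|$.

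**Definition 5:** Let $\hat D$ be the empirical distribution of the sample. An $(\alpha,\beta)$-sound pair $(c,D)$ is **consistent** with the sample if, for every $k$, every test set $H$ of length $k$ of every far pair, and every $E\in\{H,\ H\cap c,\ H\setminus c\}$,
$$\Big|\sqrt{\hat D(E)}-\sqrt{D(E)}\Big|\le\sqrt{\tau_k}.$$

Our student outputs the concept of any consistent pair, or an arbitrary concept if there is none.

### 3.2 Every consistent hypothesis is close to the target

We first check that the truth passes the tests.

**Lemma 2:** The true pair $(c,D)$ is consistent with probability at least $1-\delta$.

**Proof:** A test set of length $k$ is specified by $a,b,j$ and a word of length $k$, whose letters are sample indices and a separator. There are at most $N^2T(n+1)^k$ such descriptions.

Fix one, and condition on the sample points whose indices it mentions. There are at most $k$ of them, and they determine the three sets $E$. Replacing these points by fresh draws in the count changes $\sqrt{\hat D(E)}$ by at most $\sqrt{k/n}\le\frac12\sqrt{\tau_k}$. After the replacement the count is binomial. By (F1) with $x=\frac12\sqrt{\tau_k}$, the requirement fails for $E$ with probability at most $\delta/(6N^2T(2n+2)^k)$. The sum over all descriptions and sets is at most $\sum_{k\ge0}\delta2^{-k-1}=\delta$. □

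In the next two lemmas, $(c,D)$ and $(c',D')$ are consistent with the same sample, and $(a,b)$ is a far pair with $\mu(a\Delta c)\le\eta$ and $\mu(b\Delta c')\le\eta$. Let $W$ be the set of sample points in $c\cap c'$.

**Lemma 3:** If $H$ is a test set of $(a,b)$ of length $k$, and $H\cap W=\emptyset$, then $\mu(H)\le K(\eta+\tau_k)$.

**Proof:** Every sample point in $H\cap c'$ lies outside $c$, so $\hat D(H\cap c')\le\hat D(H\setminus c)$. Consistency gives
$$\sqrt{D'(H\cap c')}\le\sqrt{D(H\setminus c)}+2\sqrt{\tau_k}.$$
Since $H\subseteq b$, we have $D'(H\cap c')\ge\beta(\mu(H)-\eta)$. Also $D(H\setminus c)\le\alpha\mu(H)$. Therefore
$$(\sqrt\beta-\sqrt\alpha)\sqrt{\mu(H)}\le\sqrt{\beta\eta}+2\sqrt{\tau_k}.\qquad\square$$

The next lemma is the heart of the argument. An expected score may depend on very many sample points, so its level sets need not be short test sets. We approximate each level by sampling. A level of height $t$ needs a description of length proportional to $1/t$, and it contributes to the mean in proportion to $t$. These two factors cancel.

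**Lemma 4:** Assume (1), with $\gamma$ small enough. Let $(a,b)$ be active, let $w$ be a sample point, and let $1\le j\le T$. Let $Z$ be a random multiset of sample points with $\mathbb E|Z|\le u$. Then some $x\in W$ satisfies $\mathbb E\,g_j(x;Z)>0$.

**Proof:** The sample is fixed throughout. Put $e(x)=\mathbb E\,g_j(x;Z)$ and $v(x)=\mathbb E\,g_j(x;Z)^2$. Suppose, towards a contradiction, that $e\le0$ on $W$. Let
$$A=\{x\in b\setminus a:\ v(x)\le36e(x),\ e(x)>\theta/4\}.$$
On the rest of $b\setminus a$ we have $e\le v/36+\theta/4$. So (4) gives $\int_Ae\,d\nu\ge\frac12\int e\,d\nu-\theta/4\ge\theta/4$. In terms of $\mu$,
$$\int_Ae\,d\mu\ \ge\ \frac{\sigma\theta}{4\beta}\ \ge\ \frac1{400\beta\lambda}\ \ge\ \frac1{4000\beta m}.\tag{6}$$

Split $A$ into the bands $A_t=\{x\in A:t<e(x)\le2t\}$, for $t=2,1,\frac12,\dots$ with $t>\theta/8$. Since $1/\theta\le100U$, there are at most $K\log m$ bands.

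Fix $t$ and let $r=\lceil5000\log(8n)/t\rceil$. Draw independent copies $Z_1,\dots,Z_r$ of $Z$, and form the test set $H$ of (5). We make three estimates.

- For $x\in W$, the product in (5) is positive and has mean at most $1$. Hence $\Pr(x\in H)\le1/(8n)$, and $H$ meets $W$ with probability at most $1/8$.
- Let $x\in A_t$. For $|y|\le1/18$ we have $\log(1+y)\ge y-y^2$ and $\log^2(1+y)\le2y^2$. As $v(x)\le36e(x)$, the logarithm of the product has mean at least $re(x)/144$ and variance at most $re(x)/72$. Since $\log(8n)\le re(x)/288$, Chebyshev's inequality gives $\Pr(x\notin H)\le1152/(re(x))\le1/4$. By Markov's inequality, $\mu(H)<\mu(A_t)/2$ with probability at most $1/2$.
- The sum $\sum_l|Z_l|$ exceeds $4ru$ with probability at most $1/4$.

These probabilities add up to less than $1$. So there is a test set that avoids $W$, has measure at least $\mu(A_t)/2$, and has length at most $1+r+4ru\le KU\log(8n)/t$. By Lemma 3,
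$$\mu(A_t)\le K\Big(\eta+\tau_0+\frac{U\log^2(8n)}{tn}\Big).$$
Summing over the bands and using (1), we get
$$\int_Ae\,d\mu\le\sum_t2t\,\mu(A_t)\le K\Big(\eta+\tau_0+\frac{U\log m\,\log^2(8n)}n\Big)\le\frac{K\gamma}m .$$
For small $\gamma$ this contradicts (6). □

**Lemma 5:** Assume (1), with $\gamma$ small enough. If $(c,D)$ and $(c',D')$ are consistent with the same sample, then $\mu(c\Delta c')\le\epsilon$.

**Proof:** Suppose not. Choose $a,b\in\mathcal N$ within $\eta$ of $c,c'$ respectively. Then $(a,b)$ is far. One of the test sets $b\setminus a$ and $a\setminus b$ has measure at least $\epsilon/4\ge2/m$. By Lemma 3, applied in the appropriate order, it meets $W$. Fix $w\in W$.

The measure $\Gamma_w+\sigma\nu$ is symmetric in $a$ and $b$. By (2), after exchanging the two pairs if necessary, we may assume that $\Phi=\Phi_{ab}$ satisfies
$$\Phi(\Gamma_w+\sigma\nu)\ge1/2 .$$
We turn this measure into a clean distribution for $c$ in three steps.

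*Step 1: correcting the total mass.* If $\sigma'<\sigma$, then $\sigma'=1-\beta\mu(a)$. In this case
$$D(b\setminus a)\le1-D(a)\le\sigma'+\beta\eta,\qquad D'(b\setminus a)\ge\sigma-\beta\eta .$$
Both pairs are consistent on $b\setminus a$, so
$$\sqrt\sigma-\sqrt{\sigma'}\le2\sqrt{\beta\eta}+2\sqrt{\tau_0}.$$
This inequality is trivial if $\sigma'=\sigma$. By (F2), the processes $\Pi(\lambda\sigma\nu)$ and $\Pi(\lambda\sigma'\nu)$ are within total variation distance $\sqrt\lambda(\sqrt\sigma-\sqrt{\sigma'})\le K\sqrt\gamma$. Hence, for small $\gamma$,
$$\Phi(\Gamma_w+\sigma'\nu)\ge0.49 .$$

*Step 2: moving $\nu$ onto $W$.* We find a distribution $\nu^*$ on $W$ with
$$\Phi(\Gamma_w+\sigma'\nu^*)\ge0.2 .\tag{7}$$
If the pair is not active, take $\nu^*=[w]$. By (2), the loss is at most $2u\le0.02$.

If the pair is active, we choose $x_1,\dots,x_T\in W$ one at a time. Let
$$\Psi_j=\mathbb E\,F_j\Big(\sum_{i\le j}\xi_i[x_i]\Big)^2 .$$
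Replacing all the $\xi_i$ by Poisson variables of mean $\kappa$ costs at most $T\kappa^2\le0.01$ in total variation. It turns $\sum_i\xi_i[V_i]$ into $\Pi(\lambda\sigma'\nu)$. Therefore $\Psi_0\ge0.48^2>0.23$.

Suppose that $x_1,\dots,x_{j-1}$ have been chosen, and let $Z=\sum_{i<j}\xi_i[x_i]$. Then $\mathbb E|Z|\le u$. Conditioning on $\xi_j$ gives
$$\Psi_{j-1}=\mathbb E\big(F_j(Z)+\kappa\bar\Delta\big)^2,\qquad\Psi_j=\mathbb E\Big[F_j(Z)^2+\kappa\big(2F_j(Z)\Delta(x_j)+\Delta(x_j)^2\big)\Big].$$
It follows that
$$\Psi_j-\Psi_{j-1}\ge\kappa\,\mathbb E\,g_j(x_j;Z)-\kappa\theta-\kappa^2 .$$
By Lemma 4 we can choose $x_j\in W$ so that the first term is positive. After $T$ steps, $\Psi_T\ge0.23-0.01-0.01=0.21$.

Since $F_T\ge F_T^2$, we obtain $\mathbb E\,\varphi_{ab}(\Pi(\lambda\Gamma_w)+\sum_i\xi_i[x_i])\ge0.21$. Replacing the $\xi_i$ by Poisson variables once more gives (7), with $\nu^*=\frac1T\sum_i[x_i]$.

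*Step 3: replacing $a$ by $c$.* We can write $\Gamma_w+\sigma'\nu^*=\beta\mu|_a+(1-\beta\mu(a))\pi$, where $\pi$ is a distribution on $W$. Let
$$D^*=\beta\mu|_c+(1-\beta\mu(c))\pi .$$
Since $W\subseteq c$, the pair $(c,D^*)$ is clean. The two measures differ by at most $2\beta\eta$ in $\|\cdot\|_1$. By (2) and (7), $\Phi(D^*)\ge0.2-20\beta\gamma$. For small $\gamma$ this contradicts (3). □

**Proof of Theorem 1:** For a finite problem, Lemmas 2 and 5 show that our student has accuracy $\epsilon$ and confidence $1-\delta$ whenever (1) holds. Fix $\gamma$. Since $\log T\le K\log m$ and $\epsilon m\ge8$, condition (1) holds for all
$$n\ge K\big(m\log N(\gamma/m)+\epsilon m^2\log^3m+m\log(1/\delta)\big).$$
Appendix B passes to general problems at the cost of halving $\epsilon$ and $\delta$. This proves part 2, with $m=M(16/\epsilon)$.

For part 1, Lemma 1 bounds the first term of part 2 by $KM(Km)\log^2m$. For the second term, the inequality $m\ge16/\epsilon$ and the monotonicity of $M(t)/t$ give
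$$\epsilon m^2=16m\cdot\frac{M(16/\epsilon)}{16/\epsilon}\le16m\cdot\frac{M(m)}m=16M(m).\qquad\square$$

**Remark:** Part 2 locates the source of the composition. The price of noise is at most quadratic, up to logarithms, unless the class is rich at the scale $1/m$. This scale may be far finer than the accuracy demanded of the student.

## 4 Lower Bounds on the Price of Noise

We now build classes that are rich at just that scale. As in Observation 1, a large concept can be imitated by small scattered ones. We attach to the large concept a light *mark*, which gives it away in a clean sample. Light identifying parts were used in [BBKL23], following [LB23], against an adversary who deletes them. Our adversary cannot delete a mark, so the marks are chosen to be easy to forge.

Let $M$ be a rate with $M(t)/t\to\infty$, and let $\mu$ be Lebesgue measure on $[0,1]$. For $i\ge4$ let $m_i=M(2^i)$, choose any $n_i$ with $m_i\le n_i\le M(m_i)$, and put
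$$d_i=n_i/m_i,\qquad J_i=\lceil100\,i^{d_i}\rceil,\qquad Q_i=\lceil100n_i^2\rceil+1 .$$
Take pairwise disjoint intervals $B_i$ of length $2^{-i}$ and $R_i$ of length $i/m_i$. They fit, since $\sum_{i\ge4}(i+1)2^{-i}=3/4$.

Cut $R_i$ into equal intervals indexed by $\{1,\dots,i\}^{J_i}$. Let $R_{ij}$ be the union of those whose $j$-th coordinate is $1$. The sets $R_{ij}$, $j\le J_i$, have measure $1/m_i$ each. They are independent events of probability $1/i$ under $\mu(\cdot\mid R_i)$.

Cut $B_i$ into *cells* of equal length $w_i$, where $w_i$ is so small that
$$Q_iw_i\le2^{-i-1}\qquad\text{and}\qquad M(t)/t\ge Q_i\ \text{ for all }t\ge\frac1{Q_iw_i}.\tag{8}$$

**Definition 6:** The class $\mathcal C^*$ consists, for every $i\ge4$, of the **marked** concepts $B_i\cup R_{ij}$ and of the **scattered** concepts, which are the non-empty unions of at most $Q_i$ cells of $B_i$.

This is a countable class of finite unions of intervals. It does not depend on $\alpha$ or $\beta$.

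**Lemma 6:** For every $\beta>0$ and $\epsilon\in(0,1]$, the class $\mathcal C^*$ satisfies $m_{0,\beta}(\epsilon)\le KM(2/\epsilon)$.

**Proof:** Take $n=\lceil KM(2/\epsilon)\rceil$ examples. If one of them falls in some $R_i$, output any marked concept that contains the sample. Otherwise output the union of the cells that were hit.

Suppose that the target is $B_i\cup R_{ij}$. The error never exceeds $2^{1-i}$, so we may assume $2^i<2/\epsilon$. Then $m_i\le M(2/\epsilon)$. Since $D\ge\beta\mu|_{R_{ij}}$, each example may be regarded as being, with probability $\beta/m_i$, a uniform point of $R_{ij}$. With probability at least $0.9$ there is such an example, and then the error is at most $2/m_i$.

This suffices unless $m_i<2/\epsilon$. In that case $n_i\le M(m_i)\le M(2/\epsilon)$, so with probability at least $0.95$ there are at least $d_i+6$ such examples. The probability that some other $R_{ij'}$ contains them all is at most $J_i\,i^{-d_i-6}<0.05$. Apart from these events, the output is exactly the target.

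Suppose that the target is scattered in $B_i$. The output is a subset of the target, so we may assume $Q_iw_i>\epsilon$. By (8), $Q_i\le\epsilon M(1/\epsilon)$. The expected error is at most
$$Q_iw_i\exp(-\beta w_in)\le\frac{Q_i}{\beta n}\le\frac\epsilon{10}.$$
Markov's inequality completes the proof. □

**Lemma 7:** Let $0<\alpha<\beta$. For all large $i$ and all $\epsilon<2^{-i-2}$, the class $\mathcal C^*$ satisfies
$$m_{\alpha,\beta}(\epsilon)\ge\frac{n_i}{100(1+\beta)},\qquad m_{0,\beta}(\epsilon)\ge\frac{m_i}{100(1+\beta)} .$$

**Proof:** Let $o$ be the first cell of $B_i$, and let $\rho=(1-\beta2^{-i}-\beta/m_i)\,\mu(\cdot\mid o)$. For an index $j\le J_i$ and a list $y$ of $Q_i-1$ cells of $B_i$, define
$$\begin{aligned}
D_j&=\beta\mu|_{B_i}+\beta\mu|_{R_{ij}}+\rho,\\
D_*&=\beta\mu|_{B_i}+\tfrac\beta i\,\mu|_{R_i}+\rho,\\
D_y&=\frac{\beta2^{-i}}{Q_i-1}\sum_l\mu(\cdot\mid y_l)+\tfrac\beta i\,\mu|_{R_i}+\rho .
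\end{aligned}$$
For large $i$ these are probability distributions, $\rho$ has density at least $\beta$ on $o$, and $\beta/i<\alpha$. Then $D_j$ is clean for $B_i\cup R_{ij}$. By (8), $D_y$ is $(\alpha,\beta)$-sound for the scattered concept $o\cup\bigcup_ly_l$. These two concepts are at distance at least $2^{-i-1}>2\epsilon$.

Choose $j$ and $y$ uniformly at random. A successful student would tell the two resulting laws of the sample apart, so they would have to be at total variation distance at least $0.8$. Let $n\le n_i/(100(1+\beta))$. We compare both laws with $D_*^n$.

- Under $D_y$, an example from the first component picks an index $l$ and then a uniform point of $y_l$. When no index repeats, these examples are independent and uniform on $B_i$. The distance from $D_*^n$ is therefore at most $n^2/(Q_i-1)\le0.01$.
- The distributions $D_j$ and $D_*$ agree outside $R_i$, and both give $R_i$ the mass $\beta/m_i$. The number $\ell$ of examples in $R_i$ has mean at most $d_i/100$, so $\ell\le d_i$ with probability at least $0.99$. Given which examples fall in $R_i$, the likelihood ratio of the mixture to $D_*^n$ is
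$$L=\frac1{J_i}\sum_ji^{\ell}\,\mathbf 1\{\text{all $\ell$ of them lie in }R_{ij}\}.$$
Under $D_*^n$ the summands are independent, with mean $1$ and variance below $i^\ell$. For $\ell\le d_i$ this gives $\operatorname{Var}L\le0.01$, and so $\frac12\mathbb E|L-1|\le0.05$. The distance from $D_*^n$ is at most $0.06$.

The two laws are thus within $0.07$ of each other, which proves the first bound.

For the second bound, make $D_y$ clean by moving its mass on $R_i$ to $o$. If $n\le m_i/(100(1+\beta))$, this changes the law of the sample by at most $n\beta/m_i\le0.01$. □

Take $n_i=M(m_i)$, and apply Lemma 7 to the largest $i$ with $\epsilon<2^{-i-2}$. This $i$ satisfies $2^i\ge1/(8\epsilon)$. Together with Lemma 6, we obtain the converse of Theorem 1.

**Theorem 3:** For every rate $M$ with $M(t)/t\to\infty$ there is a countable class of subsets of $[0,1]$ with the following property. Under Lebesgue measure, for all $0<\alpha<\beta$ and all sufficiently small $\epsilon$,
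$$m_{0,\beta}(\epsilon)\le K\,M(2/\epsilon)\qquad\text{and}\qquad m_{\alpha,\beta}(\epsilon)\ge\frac1K\,M\Big(M\Big(\frac1{8\epsilon}\Big)\Big).$$

If $M(t)/t$ is bounded, then $M\circ M$ has the same order as $M$, and Theorem 1 already shows that noise costs at most logarithmic factors over the rate $M$.

We conclude with the polynomial case. Define the **clean exponent** of a class as
$$\limsup_{\epsilon\to0}\frac{\log m_{0,\beta}(\epsilon)}{\log(1/\epsilon)},$$
and define its **noisy exponent** in the same way from $m_{\alpha,\beta}$.

**Theorem 4:** Fix $0<\alpha<\beta$ and a real number $p\ge1$. There are a reference measure and a class with clean exponent $p$ and noisy exponent $q$ if and only if $p\le q\le p^2$.

**Proof:** Clean pairs are sound, so $q\ge p$. For every $p'>p$, a class with clean exponent $p$ has a constant multiple of $t^{p'}$ as a clean rate. Theorem 1 gives $q\le p'^2$, and hence $q\le p^2$.

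For existence with $p=1$, take the intervals $[0,x]$. The interval ending at the largest example is $\epsilon$-close to the target after $O(1/\epsilon)$ clean examples. For a small fixed $x$, distinguishing the uniform distributions on $[0,x]$ and $[0,x+3\epsilon]$ takes $\Omega(1/\epsilon)$ examples. So the clean exponent is $1$, and the noisy one is $1$ by the previous paragraph.

For $p>1$, take $\mathcal C^*$ with $M(t)=t^p$ and $n_i=2^{iq}$. By Lemmas 6 and 7, the clean exponent is $p$ and the noisy exponent is at least $q$. It remains to learn from $n=O(\epsilon^{-q}\log(2/\epsilon))$ noisy examples, where the implied constants may depend on $\alpha,\beta,q$.

Call a set $E$ *heavy* if $\hat D(E)\ge\frac{\alpha+\beta}2\mu(E)$. By the Chernoff bound, a subset of the target is heavy, and a set disjoint from the target is not, except with probability $\exp(-n\mu(E)/K)$. The student examines two kinds of sets.

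- The sets $R_{ij}\setminus R_{ij'}$ with $j\ne j'$ and $2^i\le2/\epsilon$. Each has measure at least $1/(2m_i)$. For these $i$ we have $n_i\le(2/\epsilon)^q$ and $\log J_i=O(d_i\log(2/\epsilon))$.
- The cells of those $B_i$ with $Q_iw_i>\epsilon$. By (8), $Q_i\le\epsilon^{1-p}$, so $w_i>\epsilon^p$. There are at most $\epsilon^{-p}$ such cells in all.

With a large enough constant in $n$, a union bound shows that, with probability at least $0.9$, every examined set that lies inside or outside the target is classified correctly. If for some examined $i$ and some $j$ all the sets $R_{ij}\setminus R_{ij'}$, $j'\ne j$, are heavy, the student outputs $B_i\cup R_{ij}$. Otherwise it outputs the union of the heavy examined cells.

This recovers exactly every marked target with $2^i\le2/\epsilon$, and every scattered target with $Q_iw_i>\epsilon$. Any other target has measure at most $\epsilon$ and meets no examined set. The output is then empty, and its error is at most $\epsilon$. □

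## Appendix A: A clean student bounds the packing numbers

**Proof of Lemma 1:** Let $0<s<1$. Consider finitely many concepts with pairwise distances above $s$, all within $2s$ of a concept $c_0$. At most one of them has measure at most $s/2$. Discard it, and call the others $c_1,\dots,c_J$. We work in the finite problem generated by $c_0,\dots,c_J$.

Add a symbol $\bot$ to the domain, and define
$$P_j=\beta\mu|_{c_j}+(1-\beta\mu(c_j))[\bot],\qquad P=(1-s)P_0+\tfrac s2\big(\mu+[\bot]\big).$$
The total variation distance between $P_j$ and $P$ is at most $(2\beta+1)s$. Also $dP_j/dP\le R$, where $R=2(\beta+1)/s$. For $0\le z\le R$ we have $z\log z\le(1+\log R)(z-1)_+$. Therefore
$$\mathrm{KL}(P_j\|P)\le(2\beta+1)\,s\,(1+\log R)\le Ks\log(2/s).$$

Choose $j\in\{1,\dots,J\}$ uniformly. Given $j$, draw a point $y$ from $\mu(\cdot\mid c_j)$ and, independently, $\lfloor M(2/s)\rfloor$ symbols from $P_j$. Comparing with the product of $\mu$ and copies of $P$, we see that the mutual information between $j$ and these data is at most
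$$\log(2/s)+KsM(2/s)\log(2/s).$$

Replacing each $\bot$ by $y$ yields a sample from $\beta\mu|_{c_j}+(1-\beta\mu(c_j))[y]$, which is clean for $c_j$. A clean student of accuracy $s/2$ therefore identifies $j$ with probability at least $0.9$. By Fano's inequality, the mutual information is at least $0.9\log J-\log2$. Since $sM(2/s)\ge2$, we conclude that
$$\log(J+1)\le KsM(2/s)\log(2/s).$$

Applying this around each member of a $2s$-cover gives
$$\log N(s)\le\log N(2s)+KsM(2/s)\log(2/s).$$
We have $N(s)=1$ for $s\ge1$. Sum over the values $s=\eta,2\eta,4\eta,\dots$ that are below $1$. There are at most $\log_2(2/\eta)$ of them, and each satisfies $sM(2/s)\le\eta M(2/\eta)$. □

## Appendix B: From finite problems to general ones

**Lemma 8:** Let $\mathcal C$ have finite covers. Suppose that every finite problem cut out of $\mathcal C$ has a student that outputs concepts and, from $n$ examples, attains accuracy $\epsilon/2$ and confidence $1-\delta/2$ on all its $(\alpha,\beta)$-sound pairs. Then $m_{\alpha,\beta}(\epsilon,\delta)\le n$.

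This applies in Theorem 1, because Lemma 1 supplies the covers and passing to a subclass does not increase $N(\eta)$.

**Proof:** Let $\mathcal N_0$ be a finite $\epsilon/2$-cover of $\mathcal C$. A randomized student with outputs in $\mathcal N_0$ is a family of non-negative functions $\psi_a\in L_\infty(\mu^n)$, $a\in\mathcal N_0$, with sum $1$. These families form a weak-* compact set. For a sound pair $(c,D)$, the requirement
$$\sum_{a:\ \mu(a\Delta c)\le\epsilon}\int\psi_a\,dD^n\ \ge\ 1-\delta$$
is weak-* closed, since $D^n$ has a density in $L_1(\mu^n)$. It is therefore enough to satisfy any finite number of these requirements at once.

Take finitely many sound pairs, with concepts $c_i$ and densities $f_i$. Choose a finite algebra $\mathcal A$ that contains every $c_i$ and satisfies $\|f_i-\mathbb E_\mu(f_i\mid\mathcal A)\|_1\le\delta/n$ for every $i$. Each density $\mathbb E_\mu(f_i\mid\mathcal A)$ is still sound for $c_i$.

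Run the student of this finite problem, and round its output to $\mathcal N_0$. The rounding adds at most $\epsilon/2$ to the error. Sampling from $f_i$ in place of its conditional expectation adds at most $\delta/2$ to the failure probability. □

**Remark:** The students of [BL97] are deterministic, and the student above can be made so. Given the sample, output any $a\in\mathcal N_0$ such that the randomized output is within $2\epsilon$ of $a$ with conditional probability above $1/2$. With probability at least $1-2\delta$ over the sample, the conditional failure probability is below $1/2$. In that event such an $a$ exists, and every such $a$ is within $3\epsilon$ of the target.
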